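\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{Tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf SDEs for Unbiased and Sign Compression:\\ A Short Proof of Weak Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Distributed optimizers compress their gradients to save communication, and stochastic differential equations (SDEs) help explain how this compression interacts with noise. Compagnoni, Islamov, Proske, and Lucchi (2025) showed that Distributed SGD, Distributed Compressed SGD, and Distributed SignSGD each have an SDE as an order 1 weak approximation. Their proof bounds seven derivatives of a matrix square root and then invokes Milstein's theorem. We prove the result directly from Taylor's formula, It\^o's formula, and Gronwall's inequality. The main step is the usual moment bound, centered on the noiseless trajectory instead of the origin. Neither the diffusion coefficient nor the solution map of any equation is differentiated. For Distributed SignSGD, the proof covers every $C^3$ loss and noise without a mean. For the other two methods, it shows which noise moments a given test function requires.
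\end{abstract}

\section{Introduction}

Large models are commonly trained by $N$ agents that send stochastic gradients of a loss $f:\R^d\to\R$ to a server. To reduce traffic, each agent compresses its message. Distributed Compressed SGD (DCSGD) uses an \emph{unbiased} random compressor, while Distributed SignSGD (DSignSGD) sends only the \emph{sign} of each coordinate \citep{bernstein}. Distributed SGD (DSGD) is the uncompressed baseline.

\citet{source} compare these methods through continuous-time models. Their central theorem says that each optimizer $x_k$, run with learning rate $\eta$, is tracked by the solution $X_t$ of an explicit SDE:
\begin{equation}\label{eq:goal}
\max_{0\le k\le T/\eta}\big|\E g(x_k)-\E g(X_{k\eta})\big|\le C\eta
\end{equation}
for smooth test functions $g$ of polynomial growth. It is stated once per optimizer, as their Theorems 3.2, 3.6, and 3.10 (formally, A.8, B.8, and C.9). Their convergence bounds, scaling rules, and stationary distributions are then computed from these SDEs.

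This paper gives a short proof of \eqref{eq:goal}. Both processes stay near the same deterministic path. Their deviations from it have second and higher moments of order $\eta$. Expanding the drift around the path then shows that the deviations also have mean of order $\eta$, and expanding $g$ gives \eqref{eq:goal}.

\textbf{Contributions.}
\begin{enumerate}
\item We prove \eqref{eq:goal} for all three optimizers by one argument of about a page (Appendix~\ref{app:main}). It quotes no approximation theorem and uses only the linear growth of the diffusion coefficient.
\item We lower the required smoothness. The loss needs three derivatives instead of eight, and the test function two instead of six. For DSignSGD, no growth or Lipschitz condition on the loss is needed.
\item We show that $p$ moments of the messages suffice for test functions growing like $|x|^p$, and that this is sharp for DSGD with Student's t noise.
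\end{enumerate}

\section{Related work}

\textbf{Weak Approximation by SDEs.} The standard method, due to \citet{milstein} and brought to SGD by \citet{li2017}, matches the moments of one step and telescopes the errors through $x\mapsto\E[g(X_t)\mid X_0=x]$. It requires moment bounds for the iterates and derivative bounds for this function, and the latter require regular coefficients. \citet{li2019} handle a Lipschitz diffusion coefficient by mollification. \citet{source} instead prove smoothness, using Sobolev embeddings, Fr\'echet derivatives of the matrix square root, and eigenvalue inequalities. The recent thesis of \citet{thesis} also treats sign methods through the regularity of the square root.

\textbf{Comparison with the Noiseless Flow.} It is known that gradient flow is itself an order 1 weak approximation of SGD, and that this order does not depend on which smooth diffusion coefficient is used \citep{li2017,hu,brehier}. We owe to these works the idea of passing through the flow. The shortest proof we know in this literature telescopes through the flow map, as in \citet[Section 3]{gess}, who treat bounded data on manifolds; see also \citet{bercher}. To reach \eqref{eq:goal} that way, one bounds two derivatives of the flow in its initial point, proves moment bounds for both processes, and compares each process with the flow. Our proof keeps only the moment bounds and adds one Gronwall inequality for the mean (Table~\ref{tab}).

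\textbf{Bias and Variance of Small-Step Chains.} The principle that a variance of order $\eta$ makes the mean follow an ODE up to $O(\eta)$ is classical. It appears in the theory of slow learning of \citet[Chapter 8]{norman}, and \citet{armbruster} proves mean-field limits with similarly elementary tools. We claim no novelty for this principle. What we add is a form of it, based on the single function $|u|^2+|u|^p$, that treats the optimizer and the SDE alike and allows unbounded coefficients and test functions under local smoothness alone.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Compagnoni & Li et al. & Flow & This\\
Ingredient & et al. (2025) & (2019) & map & paper\\
\midrule
Regularity of the diffusion & 7 derivatives & Lipschitz & none & none\\
Derivatives in the initial point & of the SDE & of the SDE & of the ODE & none\\
Telescoping of weak errors & yes & yes & yes & no\\
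Moment bounds & yes & yes & yes & yes\\
Gronwall for the mean & no & no & no & yes\\
\bottomrule
\end{tabular}
\caption{What each route needs to prove \eqref{eq:goal}. The first column includes the work done inside Milstein's theorem.}
\label{tab}
\end{table}

\section{Formal Statements \& Insights}

We state one general theorem and then specialize it to each optimizer. All proofs are in the appendix.

\textbf{Assumptions and Notation.} Fix $T>0$ and $x_0\in\R^d$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and say that $\phi$ has \emph{linear growth} if $|\phi(x)|/(1+|x|)$ is bounded. At the point $x$, agent $i$ computes $\nabla f_{\gamma_i}(x)=\nabla f(x)+Z_i(x)$. For DSGD and DCSGD, the noise $Z_i(x)$ has mean zero and covariance $\Sigma_i(x)$, which absorbs the batch size. The agent sends a random message $M_i(x)$, whose law is measurable in $x$, and the server sets
\begin{equation}\label{eq:alg}
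x_{k+1}=x_k-\frac{\eta}{N}\sum_{i=1}^N M_i(x_k).
\end{equation}
The randomness is independent across agents and iterations. The associated SDE is
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt{\frac{\eta}{N}}\sqrt{\Gamma(X_t)}\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a Brownian motion and
\[
b(x):=-\frac1N\sum_{i=1}^N\E M_i(x),\qquad \Gamma(x):=\frac1N\sum_{i=1}^N\Cov M_i(x).
\]
Our estimates hold for \emph{every} weak solution of \eqref{eq:sde}. Appendix~\ref{app:exist} checks existence and uniqueness under the hypotheses of \citet{source}.

\begin{definition}[Weak Approximation]
For $p\ge2$, let $G_p$ be the set of $g\in C^2(\R^d)$ such that $|g(x)|/(1+|x|^p)$ is bounded. The SDE is an \emph{order 1 weak approximation on $G_p$} if, for each $g\in G_p$, one constant $C$ makes \eqref{eq:goal} hold for all $\eta\in(0,1)$. We omit ``on $G_p$'' when this is true for every $p$.
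\end{definition}

The formal theorems of \citet{source} take $g$ to have polynomial growth together with six derivatives. Every such $g$ lies in some $G_p$.

\begin{theorem}\label{thm:main}
Let $p\ge2$. Suppose that $b\in C^2$ and that, for some constant $K$,
\begin{equation}\label{eq:mom}
\E|M_i(x)|^p\le K(1+|x|^p)\qquad\text{for all $i$ and $x$.}
\end{equation}
Then \eqref{eq:sde} is an order 1 weak approximation of \eqref{eq:alg} on $G_p$.
\end{theorem}

\subsection{Distributed SGD}

Here $M_i(x)=\nabla f_{\gamma_i}(x)$.

\begin{theorem}\label{thm:dsgd}
Let $f\in C^3$ and suppose that the sampled gradients satisfy $|\nabla f_{\gamma_i}(x)|\le K(1+|x|)$. Then
\[
dX_t=-\nabla f(X_t)\,dt+\sqrt{\frac{\eta}{N}}\sqrt{\hat\Sigma(X_t)}\,dW_t,\qquad \hat\Sigma:=\frac1N\sum_{i=1}^N\Sigma_i,
\]
is an order 1 weak approximation of DSGD. If the bound on the sampled gradients is weakened to \eqref{eq:mom}, the conclusion holds on $G_p$.
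\end{theorem}

The bound on the sampled gradients is the growth condition in Assumption A.3 of \citet{source}. The second statement covers unbounded noise. For instance, \eqref{eq:mom} holds for every $p$ if $\nabla f$ has linear growth and the noise is Gaussian with bounded covariance.

\subsection{Distributed Compressed SGD}

Here $M_i(x)=\mathcal C_i(\nabla f_{\gamma_i}(x))$. The compressors are drawn independently of the gradients and satisfy $\E\,\mathcal C_i(v)=v$ and $\E|\mathcal C_i(v)-v|^2\le\omega_i|v|^2$. Let $\Phi_i(x):=M_i(x)-\nabla f_{\gamma_i}(x)$ be the compression error.

\begin{theorem}\label{thm:dcsgd}
Let $f\in C^3$, let $\nabla f$ have linear growth, and let the $\Sigma_i$ be bounded. Consider
\[
dX_t=-\nabla f(X_t)\,dt+\sqrt{\frac{\eta}{N}}\sqrt{\tilde\Sigma(X_t)}\,dW_t,\qquad
\tilde\Sigma:=\frac1N\sum_{i=1}^N\big(\E[\Phi_i\Phi_i^\top]+\Sigma_i\big).
\]
\begin{enumerate}
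\item This SDE is an order 1 weak approximation of DCSGD on $G_2$.
\item It is one on $G_p$ if also $\E|Z_i(x)|^p\le K(1+|x|^p)$ and $\E|\mathcal C_i(v)|^p\le K|v|^p$.
\item If both processes are confined to a fixed compact domain $\mathcal D$, then \eqref{eq:goal} holds for every $g\in C^2(\R^d)$.
\end{enumerate}
\end{theorem}

Part 3 is the setting of \citet{source}, who assume a closed, bounded, and sufficiently large domain. We prove it under both natural meanings of ``confined''. In the first, the processes never leave $\mathcal D$. In the second, the interior of $\mathcal D$ contains the gradient flow path from $x_0$ up to time $T$, and a process that would leave this interior is kept in $\mathcal D$ by an arbitrary rule, such as stopping or projection.

\subsection{Distributed SignSGD}

Here $M_i(x)=\sign(\nabla f_{\gamma_i}(x))$. Signs and probabilities are taken coordinatewise.

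\begin{theorem}\label{thm:sign}
Let $f\in C^3$. Suppose that $Z_i(x)$ has a density $\rho_i(x,\cdot)$, where $\rho_i\in C^3(\R^d\times\R^d)$ and
\begin{equation}\label{eq:dens}
\sup_x\int|\partial^\alpha\rho_i(x,z)|\,dz<\infty\qquad\text{for all multi-indices }|\alpha|\le3.
\end{equation}
Let $\overline\Sigma(x):=\frac1N\sum_i\Cov\big(\sign(\nabla f_{\gamma_i}(x))\big)$. Then
\[
dX_t=-\frac1N\sum_{i=1}^N\big(1-2\,\mathbb P(\nabla f_{\gamma_i}(X_t)<0)\big)\,dt+\sqrt{\frac{\eta}{N}}\sqrt{\overline\Sigma(X_t)}\,dW_t,
\]
where $\mathbb P$ refers to the gradient noise only, is an order 1 weak approximation of DSignSGD.
\end{theorem}

\paragraph{Observations on the assumptions:}
\begin{enumerate}
\item \citet{source} assume \eqref{eq:dens} up to order eight. They also need positive, locally dominated densities and a growth condition that controls the derivatives of $\sqrt{\overline\Sigma}$. The estimate uses none of these further conditions.
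\item The loss need not be $L$-smooth. Any polynomial loss, such as the Rosenbrock function, is allowed.
\end{enumerate}

\section{Heavy-Tailed Noise}

Condition \eqref{eq:mom} concerns the messages, not the gradients. Signs satisfy it for every $p$, while uncompressed messages inherit the tails of the noise. This difference is visible in the approximation theorem itself.

\begin{proposition}\label{prop:tails}
Let $f\in C^3$ have a gradient of linear growth. Let each $Z_i$ be Student's t with $\nu>0$ degrees of freedom and a constant positive definite scale matrix, and let $p\ge2$.
\begin{enumerate}
\item The SDE of DSignSGD is an order 1 weak approximation on $G_p$ for all $\nu$ and $p$.
\item For $\nu>2$, the SDE of DSGD is one on $G_p$ if and only if $p<\nu$. When $p\ge\nu$, the smooth function $g(x)=(1+|x|^2)^{p/2}$ has $\E g(x_1)=\infty$.
\end{enumerate}
\end{proposition}

So the moment hypotheses in Theorems~\ref{thm:dsgd} and~\ref{thm:dcsgd} cannot be dropped. If the original statements are read on all of $\R^d$, with a smooth density and a finite covariance as the only conditions on the noise, they fail for test functions of high degree.

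\section{Conclusions}

The SDE approximations of DSGD, DCSGD, and DSignSGD follow from two facts about the messages: their mean is $C^2$ in the parameters, and their $L^p$ norm has linear growth. One centered moment estimate turns these facts into the weak error bound, with no regularity theory for the SDE.

\textbf{Future work.} It would be useful to have an equally short argument for order 2 approximations, where the covariance must be matched, and for bounds that are uniform in time.

\appendix

\section{Theoretical framework: Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $g\in G_p$. All times lie in $[0,T]$. The constant $C$ may change from line to line and depends only on $b,g,K,p,d,T,x_0$.

Write \eqref{eq:alg} as $x_{k+1}=x_k+\eta H_k$, put $\sigma:=\sqrt{\Gamma/N}$, and let $\E_k$ denote expectation given $x_0,\dots,x_k$. Since $|\sigma|^2=\tr\Gamma/N$, condition \eqref{eq:mom} and Jensen's inequality give
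\begin{equation}\label{eq:basic}
\E_kH_k=b(x_k),\qquad \E_k|H_k|^p\le K(1+|x_k|^p),\qquad |b(x)|+|\sigma(x)|\le C(1+|x|).
\end{equation}
By induction, $x_k$ and $H_k$ lie in $L^p$.

Let $y$ solve $\dot y_t=b(y_t)$ with $y_0=x_0$. As $b$ is $C^2$ with linear growth, $y$ exists and is $C^2$ on $[0,T]$. It does not depend on $\eta$. We measure deviations from $y$ with the $C^2$ function
\[
V(u):=|u|^2+|u|^p,\qquad\text{which satisfies}\qquad |\nabla^jV(u)|\le C(1+|u|)^{p-j}\quad(j=1,2).
\]

\subsection{Expansion Around the Path}

\begin{lemma}\label{lem:taylor}
For $u\in\R^d$, a random vector $U\in L^p$, and $\phi\in\{b,g\}$,
\begin{align}
\nabla V(u)\cdot\big(b(y_t+u)-b(y_t)\big)&\le C\,V(u),\label{eq:drift}\\
\big|\E\phi(y_t+U)-\phi(y_t)\big|&\le C\big(|\E U|+\E V(U)\big).\label{eq:test}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
|b(y_t+u)-b(y_t)|\le C|u|,\qquad |\phi(y_t+u)-\phi(y_t)-D\phi(y_t)u|\le C\,V(u).
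\]
For $|u|\le1$, both bounds are Taylor's formula on a compact neighborhood of the path. For $|u|>1$, they follow from the growth of $b$ and $g$, since $y_t$, $\phi(y_t)$, and $D\phi(y_t)$ are bounded. The first bound gives \eqref{eq:drift} because $|u|\,|\nabla V(u)|\le pV(u)$. Taking expectations in the second gives \eqref{eq:test}.
\end{proof}

\subsection{The Main Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_k:=x_k-y_{k\eta}$ and $U_t:=X_t-y_t$. Both start at $0$, and
\begin{align}
u_{k+1}&=u_k+\eta\big(H_k-b(y_{k\eta})\big)+\eta^2r_k,\label{eq:u}\\
dU_t&=\big(b(X_t)-b(y_t)\big)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t.\label{eq:U}
\end{align}
Here $r_k$ is deterministic and $|r_k|\le\frac12\max_t|\ddot y_t|\le C$.

\emph{Step 1: $\E V(u_k)$ and $\E V(U_t)$ are at most $C\eta$.} By \eqref{eq:u}, $|u_{k+1}-u_k|\le C\eta(1+|H_k|)$. Taylor's formula and the bounds on $\nabla V$ and $\nabla^2V$ therefore give
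\[
V(u_{k+1})\le V(u_k)+\eta\,\nabla V(u_k)\cdot\big(H_k-b(y_{k\eta})\big)+C\eta^2\big(1+|u_k|+|H_k|\big)^p.
\]
Apply $\E_k$. By \eqref{eq:basic} and \eqref{eq:drift}, the second term contributes at most $C\eta V(u_k)$ and the third at most $C\eta^2(1+V(u_k))$. Since $\eta<1$,
\begin{equation}\label{eq:super}
\E_k\big[V(u_{k+1})+\eta\big]\le(1+C\eta)\big(V(u_k)+\eta\big).
\end{equation}
Iterating gives $\E V(u_k)\le e^{CT}\eta$.

Likewise, by It\^o's formula, \eqref{eq:basic}, and \eqref{eq:drift}, the drift of $V(U_t)$ is
\[
\nabla V(U_t)\cdot\big(b(X_t)-b(y_t)\big)+\frac\eta2\tr\big(\sigma\sigma^\top(X_t)\nabla^2V(U_t)\big)
\le CV(U_t)+C\eta(1+|U_t|)^p,
\]
which is at most $C(V(U_t)+\eta)$. So $e^{-Ct}(V(U_t)+\eta)$ is a nonnegative local supermartingale, and hence a supermartingale by Fatou's lemma. This gives $\E V(U_t)\le e^{CT}\eta$.

\emph{Step 2: $|\E u_k|$ and $|\E U_t|$ are at most $C\eta$.} By Step 1, $\E\int_0^T|\sigma(X_t)|^2dt<\infty$, so the stochastic integral in \eqref{eq:U} has mean zero. Take expectations in \eqref{eq:u} and \eqref{eq:U}, and use \eqref{eq:test} with $\phi=b$ together with Step 1:
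\[
|\E u_{k+1}|\le|\E u_k|+C\eta\big(|\E u_k|+\eta\big),\qquad
|\E U_t|\le C\int_0^t\big(|\E U_s|+\eta\big)\,ds.
\]
Gronwall's inequality bounds both means by $e^{CT}\eta$.

\emph{Step 3: conclusion.} By \eqref{eq:test} with $\phi=g$ and Steps 1 and 2, both $\E g(x_k)$ and $\E g(X_{k\eta})$ are within $C\eta$ of $g(y_{k\eta})$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Limitations}

The proof works for any measurable $\sigma$ of linear growth, including $\sigma=0$. Thus \eqref{eq:goal} does not by itself identify $\Gamma$ as the right covariance. This is a known feature of order 1 approximation \citep{li2017,hu}, whichever proof is used. Our argument also relies on the factor $\sqrt\eta$ in the diffusion term. It does not apply when the noise survives as $\eta\to0$, as in the Langevin regime of \citet{jia}. Finally, we do not revisit the loss bounds and scaling rules that \citet{source} compute from the SDEs.

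\subsection{Distributed SGD}

\begin{proof}[Proof of Theorem~\ref{thm:dsgd}]
Here $b=-\nabla f\in C^2$ and $\Gamma=\hat\Sigma$. The bound on the sampled gradients implies \eqref{eq:mom} for every $p$. Both statements follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Distributed Compressed SGD}

\begin{proof}[Proof of Theorem~\ref{thm:dcsgd}]
We have $M_i=\nabla f+Z_i+\Phi_i$ with $\E[\Phi_i\mid Z_i]=0$. Hence $b=-\nabla f\in C^2$ and $\Cov M_i=\Sigma_i+\E[\Phi_i\Phi_i^\top]$, so $\Gamma=\tilde\Sigma$. Moreover,
\[
\E|M_i(x)|^2\le(1+\omega_i)\big(|\nabla f(x)|^2+\tr\Sigma_i(x)\big),
\]
which gives \eqref{eq:mom} for $p=2$. In Part 2, \eqref{eq:mom} follows from $\E|M_i(x)|^p\le K\,\E|\nabla f(x)+Z_i(x)|^p$. Theorem~\ref{thm:main} yields Parts 1 and 2.

For Part 3, multiply $g$ by a smooth compactly supported function equal to $1$ on $\mathcal D$. We may then assume that $g$ is bounded, so Part 1 applies. If the processes never leave $\mathcal D$, we are done.

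Under the second meaning of confinement, the path $y$ is at some distance $\delta>0$ from the boundary of $\mathcal D$. By Step 1 with $p=2$, the processes $(1+C\eta)^{-k}(V(u_k)+\eta)$ and $e^{-Ct}(V(U_t)+\eta)$ are nonnegative supermartingales starting at $\eta$. If the unconfined $x_k$ or $X_t$ leaves the interior of $\mathcal D$ by time $T$, its supermartingale reaches $e^{-CT}\delta^2$. By the maximal inequality, this has probability at most $e^{CT}\eta/\delta^2$. Confinement therefore changes each expectation in \eqref{eq:goal} by at most $2\|g\|_\infty e^{CT}\eta/\delta^2$.
\end{proof}

\section{Distributed SignSGD}

The only point to check is that the drift is $C^2$, although the sign is discontinuous. As in \citet{source}, we move the dependence on $x$ into the density. The fundamental theorem of calculus then suffices.

\begin{lemma}\label{lem:smooth}
Under the hypotheses of Theorem~\ref{thm:sign}, the map $x\mapsto\E h(\nabla f_{\gamma_i}(x))$ is $C^2$ for every bounded Borel function $h$.
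\end{lemma}

\begin{proof}
For $\theta=(x,v)\in\R^{2d}$ and $|\alpha|\le3$, set
\[
\Psi_\alpha(\theta):=\int h(w)\,\partial_\theta^\alpha\big[\rho_i(x,w-v)\big]\,dw.
\]
These functions are bounded by \eqref{eq:dens}. For $|\alpha|\le2$ and a coordinate vector $e_j$, the fundamental theorem of calculus and Fubini's theorem, which \eqref{eq:dens} justifies, give
\[
\Psi_\alpha(\theta+te_j)-\Psi_\alpha(\theta)=\int_0^t\Psi_{\alpha+e_j}(\theta+se_j)\,ds.
\]
So $\Psi_\alpha$ is Lipschitz for $|\alpha|\le2$. For $|\alpha|\le1$ the integrand is then continuous, and $\partial_j\Psi_\alpha=\Psi_{\alpha+e_j}$. Thus $\Psi_0$ is $C^2$, and so is $\E h(\nabla f_{\gamma_i}(x))=\Psi_0(x,\nabla f(x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Since the noise has a density, $\E M_i(x)=1-2\,\mathbb P(\nabla f_{\gamma_i}(x)<0)$, so the stated SDE is \eqref{eq:sde}. Lemma~\ref{lem:smooth} gives $b\in C^2$, and $|M_i|\le\sqrt d$ gives \eqref{eq:mom} for every $p$. Apply Theorem~\ref{thm:main}.
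\end{proof}

\section{Heavy-Tailed Noise}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Each derivative of a Student's t density is bounded by a constant multiple of that density. So \eqref{eq:dens} holds, and Part 1 follows from Theorem~\ref{thm:sign}.

For Part 2, recall that $Z_i\in L^p$ exactly when $p<\nu$. In that case \eqref{eq:mom} holds and Theorem~\ref{thm:dsgd} applies. Now let $p\ge\nu$. By Fubini's theorem, a sum of independent vectors lies in $L^p$ only if each summand does. Hence $x_1=x_0-\eta\nabla f(x_0)-\frac\eta N\sum_iZ_i$ is not in $L^p$, and $\E g(x_1)=\infty$. On the other hand, $\E g(X_\eta)<\infty$ by the SDE half of Step 1, which does not use the $p$-th moments of the messages.
\end{proof}

\section{Existence and Uniqueness}\label{app:exist}

No estimate above depends on this section. It confirms that the three SDEs are well posed under the further hypotheses of \citet{source}. For DSGD and DCSGD, these make $\sqrt{\Sigma_i}$ Lipschitz and positive definite. For DCSGD and DSignSGD, they give the noise a jointly continuous, positive density $\rho_i$.

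We use three textbook facts about SDEs whose coefficients are continuous with linear growth. A global weak solution exists. If the coefficients are locally Lipschitz, it is strong and pathwise unique \citep[Chapter IV, Sections 2--3]{iw}. If the diffusion matrix is everywhere positive definite, it is unique in law \citep[Chapters 7 and 10]{sv}.

For positive definite matrices $S,R$ and $D:=S-R$, we have $S^2-R^2=SD+DR$. Taking the inner product with $D$ gives $\lambda_{\min}(S)\,|S-R|\le|S^2-R^2|$. So $\sqrt\Gamma$ is locally Lipschitz whenever $\Gamma$ is locally Lipschitz and positive definite.

\paragraph{DSGD.} The matrix $\hat\Sigma$ has both properties, so there is a unique strong solution.

\paragraph{DCSGD.} With $Q_i(w):=\Cov\mathcal C_i(w)$,
\[
\E[\Phi_i(x)\Phi_i(x)^\top]=\int Q_i(w)\,\rho_i(x,w-\nabla f(x))\,dw.
\]
The integrand is continuous in $x$ and is dominated by $\omega_i|w|^2\rho_i(x,w-\nabla f(x))$. This bound is continuous in $x$, and so is its integral $\omega_i(|\nabla f(x)|^2+\tr\Sigma_i(x))$. By generalized dominated convergence, $\tilde\Sigma$ is continuous. Since $\tilde\Sigma\succeq\hat\Sigma\succ0$, a weak solution exists and is unique in law, which determines the expectations in \eqref{eq:goal}.

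\paragraph{DSignSGD.} Lemma~\ref{lem:smooth}, applied to signs and their pairwise products, shows that $\overline\Sigma\in C^2$. A positive density gives each sign pattern positive probability, so no nonzero linear form of the sign vector is constant. Hence $\overline\Sigma\succ0$, and there is a unique strong solution.

\end{document}
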